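\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Accessibility and asymptotic stabilization of analytic underactuated Hamiltonian systems with uncontrollable modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the local asymptotic stabilization of real-analytic underactuated systems with a simple Hamiltonian, at equilibria where the linearization is not controllable. The degree of underactuation is arbitrary. First, assuming that the uncontrollable modes oscillate with rationally independent frequencies, we prove that the Lie algebra rank condition implies the existence of a polynomial, time-independent stabilizing feedback. Then, for a single uncontrollable mode, we obtain necessary and sufficient conditions. If the mode oscillates, a polynomial stabilizer exists if and only if no nonconstant analytic function is conserved under all controls. If its frequency is zero, a sign condition must be added, and the criterion is exact among analytic feedbacks that stabilize the controllable part of the linearization. Some examples show the scope of the hypotheses.
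\end{abstract}

\section{Introduction}

An underactuated simple Hamiltonian system is a triple $(\mathfrak H,h,W)$, where $\mathfrak H:T^*Q\to\R$ is a kinetic energy, $h:Q\to\R$ is a potential, and the control forces take values in the subbundle $W\subseteq T^*Q$. Let $H$ be the total energy. The \emph{energy shaping} method stabilizes the rest state over a critical point of $h$ in two stages. One first looks for a new simple energy $\hat H$, with a strict minimum at that state, such that
\begin{equation}
\{\hat H,H\}=0\quad\text{wherever }\mathrm d\hat H\text{ annihilates the actuation directions.}\label{mc}
\end{equation}
These are the \emph{matching conditions} (see Ref. \cite{gsz-lyap}). One then adds damping, and has to check that no motion escapes it.

If the linearization is controllable, a linear feedback already gives local asymptotic stability. So the existence of a stabilizer is in doubt only when there are uncontrollable modes $\ddot x_j=-\lambda_jx_j$. If some $\lambda_j$ is negative, no $C^1$ feedback works \cite{brockett}. In the remaining cases the answer depends on the nonlinear terms.

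For one degree of underactuation, Chang \cite{chang} showed that \eqref{mc} has a solution with a nondegenerate minimum exactly when no $\lambda_j$ is negative or zero. Grillo, Salomone and Zuccalli \cite{gsz} constructed such solutions by quadratures, and in \cite{gsz-two} they studied the damping stage for two degrees of freedom. For higher degrees of underactuation, Ref. \cite{gsz} integrates the potential part of \eqref{mc} once a suitable solution of the kinetic part is given. Sufficient conditions for two degrees of underactuation appear in \cite{ng}.

Three other approaches apply to this problem. The theorem of Jurdjevic and Quinn \cite{jq} needs a weak Lyapunov function as a datum, and uses only the brackets $\ad_f^ig_a$ of the drift with the control fields. Center manifold methods \cite{aeyels,bs,fa,hkk} give sufficient conditions in terms of Taylor coefficients of low order. Methods based on higher Lie brackets, such as those of \cite{coron92,coron94,zg}, yield time-dependent feedbacks.

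The first goal of this paper is to reach a polynomial, time-independent feedback from the full Lie algebra. For analytic systems with $\lambda_j=\omega_j^2>0$ and rationally independent $\omega_j$'s, and with any number of modes and actuators, we prove that:
\begin{itemize}
\item if the system is accessible at the equilibrium, or only at the nearby nonzero states of the uncontrollable modes, then a polynomial feedback makes it asymptotically stable (Theorem \ref{acc});
\item with or without accessibility, Lie brackets may be treated as additional actuators, with gains vanishing to second order. This does not change the answer to the stabilization problem, for the notion of regular stabilization of finite order defined below (Theorem \ref{ext}).
\end{itemize}
The second goal is to give a geometric criterion, necessary and sufficient, for a single uncontrollable mode (Theorem \ref{one}). When the frequency is zero, necessity is proved for analytic feedbacks that stabilize the controllable part of the linearization. As far as we know, these results are new even for one mode.

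Our construction follows the order of Ref. \cite{gsz}. There, one chooses a complement of $W$, finds the energy along it, and adds a quadratic term in the remaining directions. We replace the complement by one formal invariant manifold, in the spirit of \cite{hkk}. Time reversibility provides conserved energies on a large family of such manifolds, and we show that on a generic member of the family the damping detects all the Lie brackets. The resulting Lyapunov function satisfies \eqref{mc} as a strict inequality away from the equilibrium. It need not be simple, and we make no claim about simple solutions of \eqref{mc}.

In Section \S\ref{rew} we reduce stabilization to a condition on an ideal of formal series. In Section \S\ref{gen} we choose the manifold. Section \S\ref{nonres} deals with nonresonant modes, and Section \S\ref{single} with a single mode and the examples.

\bigskip
\textbf{Basic notation and definitions.} All data are real-analytic, $\dim Q=n$, and $W$ has rank $m\geq1$. Fix a chart centered at a critical point of $h$ and a frame of $W$. The linearized force is self-adjoint for the kinetic metric, so the controllable configurations have an invariant complement on which it is diagonal. In suitable linear coordinates $(x,y)\in\R^d\times\R^{n-d}$, the equations of motion read
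\begin{equation}
\ddot x=-\Lambda x+P_1(z,u),\qquad \ddot y=-\mathsf Ay+\mathsf Bu+P_2(z,u),\label{sys}
\end{equation}
where
\[
v=\dot x,\qquad w=\dot y,\qquad \eta=(x,v),\qquad \xi=(y,w),\qquad z=(\eta,\xi).
\]
Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, the pair $(\mathsf A,\mathsf B)$ is controllable, and $\mathsf B$ has rank $m$. The maps $P_1,P_2$ have no constant or linear terms, are affine in $u\in\R^m$, and are even in $(v,w)$. We use nothing else about the system, and we assume $d\geq1$.

Write \eqref{sys} as $\dot z=f+\sum_au_ag_a=f+gu$. Its linear part consists of the field $D_0=v\cdot\partial_x-\Lambda x\cdot\partial_v$ and a controllable system $\dot\xi=\tilde{\mathsf A}\xi+\tilde{\mathsf B}u$. The time reversal $\rho:(v,w)\mapsto(-v,-w)$ satisfies $\rho_*f=-f$ and $\rho_*g_a=-g_a$. A feedback $u=\kappa(z)$, with $\kappa(0)=0$, is \emph{regular} if $\tilde{\mathsf A}+\tilde{\mathsf B}\,\partial_\xi\kappa(0)$ is Hurwitz.

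Let $\mathcal L$ be the Lie algebra generated by $f$ and the $g_a$'s. The system is \emph{accessible} at $z$ if $\mathcal L(z)=\R^{2n}$. Let $\mathcal O$ be the ring of analytic germs at $z=0$ and $\mathcal M$ the $\mathcal O$-module generated by $\mathcal L$. We fix finitely many generators $Z_j\in\mathcal L$ of $\mathcal M$. They span $\mathcal L(z)$ for all $z$ near $0$. Since $\mathcal M$ is finitely generated and involutive, the flows of its elements preserve the distribution $z\mapsto\mathcal L(z)$ \cite{hermann}. The vectors $\ad_f^ig_a(0)$ span $\{\eta=0\}$, so $\mathcal M$ contains fields
\begin{equation}
U_i=\partial_{\xi_i}+c_i(z)\cdot\partial_\eta,\qquad c_i(0)=0,\qquad i=1,\dots,2(n-d).\label{U}
\end{equation}
They define a local diffeomorphism, tangent to the identity,
\begin{equation}
\Phi(\eta,t)=\exp(t_1U_1)\circ\dots\circ\exp(t_{2(n-d)}U_{2(n-d)})(\eta,0).\label{Phi}
\end{equation}

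An inequality between formal series means an inequality, near the origin and up to a flat function, between smooth functions with those Taylor series. We write $F\succ0$ if $F\geq|z|^M$ for some $M$. This property is preserved by formal changes of coordinates and by perturbations of sufficiently high order. An ideal is \emph{definite} if it contains some $F\succ0$. By the Cauchy--Schwarz inequality, this holds if and only if $\sum F_i^2\succ0$, where the $F_i$'s are any finite set of generators.

A smooth or formal vector field $Y$, with $Y(0)=0$, is \emph{stable of finite order} if there is a series $V$ such that
\[
V(0)=0,\qquad V\succ0,\qquad -YV\succ0 .
\]
A truncation of $V$ is then a strict polynomial Lyapunov function for every smooth field with the same jet of some finite order. All such fields are locally asymptotically stable.

We shall use two standard facts.
\begin{enumerate}
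\item[(A)] If $F_1,F_2$ are analytic around a compact semianalytic set on which $F_1=0$ implies $F_2=0$, then $|F_2|^M\leq C|F_1|$ there, for some $M$ and $C$. Also, the closure of a semianalytic set is semianalytic and has the same dimension \cite{bm}.
\item[(B)] In a ring containing $\mathbb Q$, if an ideal is invariant under a derivation, then so are its radical and its minimal primes (see \cite{kap}).
\end{enumerate}

\section{Re-writing the stabilization problem}\label{rew}

In this section and the next one we assume that $\lambda_j\geq0$ for all $j$. Let $\mathcal R=\R[[\eta]]$, with maximal ideal $\mathfrak m$. A series is \emph{even} or \emph{odd} according to its parity in $v$.

\subsection{Formal invariant manifolds}

By the Brunovsk\'y normal form \cite{brun}, there is an $m\times(n-d)$ matrix $\mathsf C$ such that
\[
\mathsf M(s)=\begin{bmatrix}s+\mathsf A&-\mathsf B\\ \mathsf C&0\end{bmatrix}
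\]
has a polynomial inverse: $\mathsf C$ selects the first variable of each chain of integrators. Let $\mathsf Y(s)$ and $\mathsf U(s)$ be the upper and lower blocks of the last $m$ columns of $\mathsf M(s)^{-1}$. For $p\geq0$, stack the blocks
\[
\mathsf Y(s^2),\quad s\mathsf Y(s^2),\quad \mathsf U(s^2),\quad s\mathsf U(s^2),\quad\dots,\quad s^p\mathsf U(s^2)
\]
into a matrix $\mathsf L_p(s)$ with $n_p=2(n-d)+m(p+1)$ rows. Every smooth solution of $\ddot y=-\mathsf Ay+\mathsf Bu$ satisfies $(y,\dot y,u,\dots,u^{(p)})=\mathsf L_p(\mathrm d/\mathrm dt)\,\mathsf Cy$. Therefore, on smooth curves $\chi(t)\in\R^m$,
\begin{equation}
\chi\longmapsto\big(\mathsf L_p(\mathrm d/\mathrm dt)\chi\big)(0)\in\R^{n_p}\quad\text{is surjective.}\label{onto}
\end{equation}

\begin{lemma}\label{man}
Let $\phi$ be an $m$-vector with entries in $\mathfrak m$. There are unique vectors $\beta,\psi,\mu$ with entries in $\mathfrak m$ such that, with $D=v\cdot\partial_x+\beta\cdot\partial_v$ and $\sigma=(\eta,\psi,D\psi)$,
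\begin{equation}
\beta=-\Lambda x+P_1(\sigma,\mu),\qquad D^2\psi=-\mathsf A\psi+\mathsf B\mu+P_2(\sigma,\mu),\qquad \mathsf C\psi=\phi.\label{inv}
\end{equation}
If $\phi$ is even, so are $\beta,\psi,\mu$. If we add to $\phi$ a homogeneous polynomial $\chi$ of degree $N\geq2$, then the prolongation $\sigma_p=(\sigma,\mu,D\mu,\dots,D^p\mu)$ changes by $(0,\mathsf L_p(D_0)\chi)$ modulo $\mathfrak m^{N+1}$.
\end{lemma}

\begin{proof}
Denote homogeneous parts by subscripts. The first equation determines $\beta_k$ from the terms of lower degree. The other two read
\[
\mathsf M(D_0^2)(\psi_k,\mu_k)=(r_k,\phi_k),
\]
where $r_k$ depends only on $\beta_k$ and on terms of lower degree. Since $\mathsf M(D_0^2)$ is invertible, this gives existence and uniqueness. It also shows that adding $\chi$ leaves $\beta_N$ and the lower terms unchanged, and adds $(\mathsf Y(D_0^2)\chi,\mathsf U(D_0^2)\chi)$ to $(\psi_N,\mu_N)$. The last claim follows. Finally, $(\beta,\psi,\mu)\circ\rho$ solves \eqref{inv} for $\phi\circ\rho$, so the parity follows from uniqueness.
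\end{proof}

Choose $\mathsf K$ such that $\mathsf A_K=\tilde{\mathsf A}+\tilde{\mathsf B}\mathsf K$ is Hurwitz, and define
\begin{equation}
\zeta=\xi-(\psi,D\psi)(\eta),\qquad \kappa_\phi=\mu(\eta)+\mathsf K\zeta,\qquad X=f+g\kappa_\phi.\label{X}
\end{equation}
By \eqref{inv}, the field $X$ is tangent to the formal manifold $\zeta=0$, and its restriction is $D$. In the coordinates $(\eta,\zeta)$ its linear part is $L=D_0\oplus\mathsf A_K$. By an \emph{energy} for $\phi$ we mean a series $E\in\mathfrak m^2$ such that $DE=0$.

\begin{lemma}\label{extn}
Every energy $E$ has an extension $\hat E\in\R[[z]]$, of order at least two, such that $\hat E\circ\sigma=E$ and $X\hat E=0$.
\end{lemma}

\begin{proof}
Consider $L$ acting on the homogeneous polynomials of a given degree in the ideal $(\zeta)$. Each eigenvalue is a sum of eigenvalues of $D_0$, which are imaginary, and of at least one eigenvalue of $\mathsf A_K$. So it is nonzero. Thus $X$ is a bijection of $(\zeta)$ that preserves the order. Since $XE\in(\zeta)$, we can take $\hat E=E-(X|_{(\zeta)})^{-1}(XE)$.
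\end{proof}

\subsection{A damping condition}

To an energy $E$ we associate the series and the ideal
\begin{equation}
\ell_a=(g_a\hat E)\circ\sigma,\qquad \mathcal I=\big(D^i\ell_a:\ i\geq0,\ a\leq m\big)\subseteq\mathcal R.\label{I}
\end{equation}
The next result is a formal version of damping injection \cite{jq}. To make the Lyapunov function strict we add cross terms, an idea taken from \cite{fp,mm} and, for the choice of weights, from \cite{villani}.

\begin{proposition}\label{damp}
If $E\succ0$ and $\mathcal I$ is definite, then there is a regular polynomial feedback $\kappa$ such that $f+g\kappa$ is stable of finite order.
\end{proposition}

\begin{proof}
Let $\mathsf G>0$ solve $\mathsf A_K^t\mathsf G+\mathsf G\mathsf A_K=-2\,\mathrm{Id}$, and put
\begin{equation}
V=\hat E^2+\zeta^t\mathsf G\zeta,\qquad \kappa=\kappa_\phi-(g_1V,\dots,g_mV),\qquad Y=f+g\kappa.\label{V}
\end{equation}
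The ideal $(\hat E,\zeta)$ contains $E+|\zeta|^2$, so $V\succ0$. The formal feedback $\kappa$ is regular, because $\mathsf G$ is also a strict Lyapunov matrix for $\mathsf A_K-2\tilde{\mathsf B}\tilde{\mathsf B}^t\mathsf G$. Consider the vectors $o_0=(\zeta,g_1V,\dots,g_mV)$ and $o_i=Y^io_0$. Since $X\hat E=0$ and $X\zeta=(\mathsf A_K+O(z))\zeta$, we have
\[
-YV\geq|o_0|^2.
\]

Let $\mathcal J$ be the ideal generated by the entries of all the $o_i$'s. It is invariant under $Y$, and hence under $X=Y+\sum_a(g_aV)g_a$. Modulo $(\zeta)$ we have $X^i(g_aV)\equiv2E\,D^i\ell_a$. So $\mathcal J$ contains $(\zeta)$ and $E\,\mathcal I$, and it is definite. As it is finitely generated, there is $p\geq1$ such that
\[
\sum_{i\leq p}|o_i|^2\succ0\qquad\text{and}\qquad|o_{p+1}|^2\leq C\sum_{i\leq p}|o_i|^2 .
\]
For $0<\epsilon<1$, define
\[
\epsilon_i=\epsilon^{\,i(2p+1-i)},\qquad \Theta=\sum_{i=1}^p\epsilon_i\,o_{i-1}\cdot o_i,\qquad \tilde o_i=\sqrt{\epsilon_i}\,o_i .
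\]
Then $\epsilon_i=\epsilon\sqrt{\epsilon_{i-1}\epsilon_{i+1}}$, and $\epsilon_{p+1}\leq\epsilon_i$ for $i\leq p$. Consequently $|\tilde o_{p+1}|^2\leq C\sum_{i\leq p}|\tilde o_i|^2$ and, for $\epsilon$ small,
\[
\tfrac12|o_0|^2+Y\Theta=\tfrac12|\tilde o_0|^2+\sum_{i=1}^p\big(|\tilde o_i|^2+\epsilon\,\tilde o_{i-1}\cdot\tilde o_{i+1}\big)\geq\tfrac14\sum_{i\leq p}|\tilde o_i|^2 .
\]
Put $V^*=(1-\Theta)V$. Near the origin $|\Theta|\leq1/2$ and $0\leq V\leq1$. Hence $V^*\succ0$ and
\[
-YV^*\geq\tfrac12|o_0|^2+V\,Y\Theta\geq\tfrac14\,V\sum_{i\leq p}|\tilde o_i|^2\succ0 .
\]
This remains true if we replace $\kappa$ by a Taylor polynomial of high degree.
\end{proof}

\section{Choosing the manifold before the energy}\label{gen}

For a particular $\phi$, the ideal $\mathcal I$ can be zero even if the system is accessible. We now show that, for a suitable $\phi$, it controls the derivatives of $\hat E$ along all of $\mathcal L$.

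\subsection{A codimension estimate}

Regard $u=u^{(0)},u^{(1)},\dots$ as independent variables. Put $\mathcal O_p=\mathcal O[u^{(0)},\dots,u^{(p)}]$, $\mathcal O_{-1}=\mathcal O$ and $\mathcal O_\infty=\bigcup_p\mathcal O_p$, and consider the derivation
\[
T=f+gu+\sum_{i\geq0}u^{(i+1)}\cdot\partial_{u^{(i)}} .
\]
Let $\mathsf J$ be the Jacobian of $f+gu$ with respect to $z$. For $b\in\mathcal O_\infty^{2n}$, write $\nabla b=Tb-\mathsf Jb$. If $b$ depends only on $z$, then $\nabla b=[f,b]+\sum_au_a[g_a,b]$. In particular,
\begin{equation}
\nabla f=-\textstyle\sum_au_a\nabla g_a.\label{nf}
\end{equation}
The vectors $f$ and $\nabla^ig_a$ lie in $\mathcal L(z)$. Let $\Sigma_p$ be the semianalytic set of points $(z,u^{(0)},\dots,u^{(p)})$ at which $f$ and the $\nabla^ig_a$, for $i\leq p$, do not span $\mathcal L(z)$.

It is known from the work of Sontag \cite{sontag} and Coron \cite{coron94} that the linearization along a generic trajectory is as controllable as the Lie algebra allows. We need the following form of this principle.

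\begin{lemma}\label{codim}
For every $c$ there is $p$ such that the germ of $\Sigma_p$ at the origin has codimension greater than $c$.
\end{lemma}

\begin{proof}
Fix $1\leq k\leq2n$. Let $\mathfrak a_p\subseteq\mathcal O_p$ be the ideal of $k\times k$ minors of the vectors $f,\nabla^ig_a$ with $i\leq p$. Let $\mathfrak s\subseteq\mathcal O$ be the ideal of $k\times k$ minors of the $Z_j$'s. Call a prime of $\mathcal O_p$ \emph{bad} if it is minimal over $\mathfrak a_p$, does not contain $\mathfrak s$, and has height at most $c$.

It is enough to show that there are no bad primes for large $p$. Indeed, $\Sigma_p$ is the union over $k$ of the sets where $\mathfrak a_p$ vanishes and $\mathfrak s$ does not. Moreover, the zero germ of a prime of height greater than $c$ has codimension greater than $c$, because the localization of $\mathcal O_p$ at the origin and the ring of analytic germs have the same completion.

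Suppose that there are bad primes for arbitrarily large $p$. Heights do not increase under contraction from $\mathcal O_{p+1}$ to $\mathcal O_p$, so each bad prime of $\mathcal O_{p+1}$ contains a bad prime of $\mathcal O_p$. There are finitely many for each $p$, and K\"onig's lemma gives an infinite chain $\mathfrak p_0\subseteq\mathfrak p_1\subseteq\cdots$ of them. The ideal $\mathfrak p_p\mathcal O_{p+1}$ is prime, with the same height as $\mathfrak p_p$. Since the heights are bounded, $\mathfrak p_{p+1}=\mathfrak p_p\mathcal O_{p+1}$ for large $p$. Hence $\mathfrak p=\bigcup_p\mathfrak p_p$ is a finitely generated prime of $\mathcal O_\infty$, minimal over $\mathfrak a=\bigcup_p\mathfrak a_p$, and $\mathfrak s\not\subseteq\mathfrak p$. The identity $Tb=\nabla b+\mathsf Jb$ and Eq. \eqref{nf} give $T\mathfrak a\subseteq\mathfrak a$. By (B), $T\mathfrak p\subseteq\mathfrak p$.

Assume that $\mathfrak p$ is generated by $\mathfrak p\cap\mathcal O_p$, with $p\geq0$. If $F\in\mathfrak p\cap\mathcal O_p$, the coefficients of $u^{(p+1)}$ in $TF$ belong to $\mathfrak p$. They are the derivatives $\partial F/\partial u_a^{(p)}$. Iterating, all the coefficients of $F$ as a polynomial in $u^{(p)}$ belong to $\mathfrak p$. So $\mathfrak p$ is generated by $\mathfrak p\cap\mathcal O_{p-1}$. By descent, $\mathfrak p=\mathfrak q\mathcal O_\infty$ for a prime $\mathfrak q\subseteq\mathcal O$, which is invariant under $f$ and the $g_a$'s.

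Let $\mathbb K$ be the fraction field of $\mathcal O/\mathfrak q$. Let $\mathcal B$ be the span of $f$ and all the $\nabla^ig_a$ over $\mathbb K(u^{(0)},u^{(1)},\dots)$. It is $\nabla$-invariant and has dimension less than $k$. Take its reduced echelon basis $\{e_i\}$, with pivot positions $\pi_i$. The pivot entries of $Te_i$ vanish, so $\nabla e_i\in\mathcal B$ means that
\[
Te_i=\mathsf Je_i-\textstyle\sum_j(\mathsf Je_i)_{\pi_j}\,e_j .
\]
If $u^{(p)}$, with $p\geq0$, were the highest variable occurring in the basis, then $u^{(p+1)}$ would occur on the left for some $i$, and not on the right. Thus $e_i\in\mathbb K^{2n}$.

Separating the coefficients of $1$ and $u_a$ in $\nabla e_i$, we see that $\mathcal B\cap\mathbb K^{2n}$ is invariant under $\ad_f$ and $\ad_{g_a}$. It contains $f$ and the $g_a$'s, so it contains the image of $\mathcal L$. Then $\mathfrak s\subseteq\mathfrak q$, which is a contradiction.
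\end{proof}

\subsection{A transversality condition}

Given an energy $E$, let $G_E$ be the sum of the squares of a finite set of generators of $\mathcal I$ [see Eq. \eqref{I}]. Define also
\[
B_E=\sum_j\big((Z_j\hat E)\circ\sigma\big)^2,\qquad \Gamma_\delta=\{\eta:|x\cdot v|\geq\delta|\eta|^2\},\qquad0<\delta<\tfrac12 .
\]

\begin{proposition}\label{trans}
Given an even $\phi_0$, an integer $N_0\geq2$ and $\delta$, there is an even $\phi\equiv\phi_0$ modulo $\mathfrak m^{N_0}$ with the following property. For every $\mathsf K$ as in \eqref{X} and every energy $E$ for $\phi$, there are $M$ and $C$ such that
\begin{equation}
\big(|\eta|^2B_E\big)^M\leq C\,G_E\qquad\text{on }\Gamma_\delta .\label{key}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Choice of $\phi$.} By Lemma \ref{codim} we can fix $p$ such that $\Sigma_p\subseteq\R^{2d}\times\R^{n_p}$, cut down to a small closed ball, has dimension less than $n_p$. Let $l$ be the degree of $\mathsf L_p$, take an even integer $N\geq\max(N_0,2l)$, and consider the even polynomials of degree $N$
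\begin{equation}
\chi_{\mathbf c}=\sum_{i=0}^l\mathbf c_i\,|x|^{2i}\,\big(|v|^2+x\cdot\Lambda x\big)^{N/2-i},\qquad \mathbf c_i\in\R^m.\label{chi}
\end{equation}
Let $\theta\in S^{2d-1}$ be a point with $x\cdot v\neq0$. Along the orbit of $D_0$ through $\theta$, the function $|v|^2+x\cdot\Lambda x$ is a positive constant and $|x|^2$ is a local coordinate. So $\chi_{\mathbf c}$ has an arbitrary $l$-jet along that orbit. By \eqref{onto}, the linear map
\[
\mathbf c\longmapsto s_{\mathbf c}(\theta):=\big(\mathsf L_p(D_0)\chi_{\mathbf c}\big)(\theta)\in\R^{n_p}
\]
is surjective.

Let $(\eta,\Psi(\eta))$ be the Taylor polynomial of degree $N$ of the prolongation $\sigma_p$ associated with $\phi_0$. Define
\[
\Upsilon(\epsilon,\theta,s)=\big(\epsilon\theta,\ \Psi(\epsilon\theta)+\epsilon^Ns\big),\qquad\theta\in S^{2d-1},\quad s\in\R^{n_p}.
\]
For $\epsilon>0$ this is a diffeomorphism onto an open set. By (A), the closure $\Sigma'$ of $\Upsilon^{-1}(\Sigma_p)\cap\{\epsilon>0\}$ has dimension less than $n_p$. By the surjectivity above, the pairs $(\theta,\mathbf c)$ with $x\cdot v\neq0$ and $(0,\theta,s_{\mathbf c}(\theta))\in\Sigma'$ form a set of smaller dimension than the space of the $\mathbf c$'s. So almost every $\mathbf c$ occurs in no such pair. Fix one of them and put $\phi=\phi_0+\chi_{\mathbf c}$.

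\emph{An inequality for covectors.} For small $r>0$, the compact semianalytic set
\[
\Omega=\{0\leq\epsilon\leq r,\quad\theta\in\Gamma_\delta\cap S^{2d-1},\quad|s-s_{\mathbf c}(\theta)|\leq r\}
\]
does not meet $\Sigma'$, and $\Upsilon(\Omega)$ lies in the chosen ball. For covectors $\alpha$ with $|\alpha|\leq1$, consider the functions
\[
F_1=\langle\alpha,f\rangle^2+\sum_a\sum_{i\leq p}\langle\alpha,\nabla^ig_a\rangle^2,\qquad F_2=\epsilon^2\sum_j\langle\alpha,Z_j\rangle^2,
\]
evaluated at $\Upsilon(\epsilon,\theta,s)$. Over $\Omega$, $F_1=0$ implies $F_2=0$. So $F_2^M\leq CF_1$, by (A). According to Lemma \ref{man}, the prolongation associated with $\phi$ satisfies
\[
\sigma_p(\epsilon\theta)=\Upsilon\big(\epsilon,\theta,s_{\mathbf c}(\theta)+O(\epsilon)\big).
\]
Hence the inequality holds at $\sigma_p(\eta)$ for all small $\eta\in\Gamma_\delta$.

\emph{The covector of the energy.} Take $\alpha=\mathrm d\hat E\circ\sigma$, so that $F_2=|\eta|^2B_E$. It remains to show that the pairings in $F_1$ belong to $\mathcal I$, since then $F_1\leq CG_E$. The identity $X\hat E=0$ and its differential give
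\[
\langle\alpha,f\rangle=-\sum_a\mu_a\ell_a,\qquad D\alpha=-\alpha\mathsf J-\sum_a\ell_a\,\mathrm d(\kappa_\phi)_a
\]
along the manifold. The substitution $z=\sigma$, $u^{(i)}=D^i\mu$ turns $T$ into $D$. Therefore $D\langle\alpha,b\rangle\equiv\langle\alpha,\nabla b\rangle$ modulo $\mathcal I$, for every $b$. As $\langle\alpha,g_a\rangle=\ell_a$, we get $\langle\alpha,\nabla^ig_a\rangle\in\mathcal I$ by induction.
\end{proof}

\section{Stabilizing nonresonant oscillatory modes}\label{nonres}

In this section we assume that
\begin{equation}
\lambda_j=\omega_j^2>0,\qquad\omega_1,\dots,\omega_d\ \text{ linearly independent over }\mathbb Q.\label{nr}
\end{equation}
Put $H_j=v_j^2+\omega_j^2x_j^2$. The closure of the flow of $D_0$ is the torus $\mathbb T^d$ that rotates each mode separately, and the kernel of $D_0$ in $\mathcal R$ is $\R[[H_1,\dots,H_d]]$.

\subsection{Conserved energies}

The first lemma is a classical property of reversible systems (see \cite{sev}).

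\begin{lemma}\label{birk}
If $\phi$ is even, there are energies $E_j\equiv H_j$ modulo $\mathfrak m^3$, for $j=1,\dots,d$.
\end{lemma}

\begin{proof}
The operators $D$ and $D_0$ exchange even and odd series. On homogeneous polynomials $D_0$ is semisimple and its kernel is even. So $D_0^2$ is bijective on the odd ones, and $D_0$ maps the even ones onto the odd ones. We can then solve $DE_j=0$ degree by degree with even terms, because the error at each step is odd.
\end{proof}

\begin{proposition}\label{red}
There is an even $\phi$, with entries in $\mathfrak m^2$, with the following property. If $E\succ0$ and $B_E\succ0$, for some $\mathsf K$ and some energy $E$, then a regular polynomial feedback makes the system stable of finite order.
\end{proposition}

\begin{proof}
Along a nonzero orbit of $D_0$, the function $x\cdot v$ is a nontrivial sum of sinusoids with the distinct frequencies $2\omega_j$. It cannot vanish on all of $[0,1]$. By compactness, there is $\delta$ such that every such orbit meets $\Gamma_{2\delta}$ in that time interval. Take $\phi$ from Proposition \ref{trans}, with $\phi_0=0$ and $N_0=2$.

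If $B_E\succ0$, Eq. \eqref{key} gives $G_E\geq|\eta|^{M'}$ on $\Gamma_\delta$, for some $M'$. Let $\eta(t)$ be a small nonzero trajectory of a smooth field with Taylor series $D$. On $[0,1]$ it differs from an orbit of $D_0$ by $O(|\eta(0)|^2)$, so $\eta(t_0)\in\Gamma_\delta$ for some $t_0\in[0,1]$. Since $\mathcal I$ is $D$-invariant, $DG_E\leq CG_E$. Gronwall's inequality gives
\[
|\eta(t_0)|^{M'}\leq G_E(\eta(t_0))\leq e^C\,G_E(\eta(0)),
\]
up to flat terms. As $|\eta(t_0)|$ and $|\eta(0)|$ are comparable, $G_E\succ0$. Now apply Proposition \ref{damp}.
\end{proof}

Let $\hat{\mathcal M}$ be the $\R[[z]]$-module generated by $\mathcal L$. It is a Lie algebra. By Krull's intersection theorem, it contains every formal field that agrees to each order with one of its elements. In particular, if $Z,Y\in\hat{\mathcal M}$ vanish at $0$, then $e^{\ad_Z}Y$ belongs to $\hat{\mathcal M}$. This field is formally conjugate to $Y$.

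Let $S$ be the semisimple part of $L=D_0\oplus\mathsf A_K$. By the Poincar\'e--Dulac theorem \cite{iy}, a formal field with linear part $L$ commutes with $S$ after a formal change of coordinates tangent to the identity. On each space of jets, the action of $S$ is then the semisimple part of the action of the field, and so it is a polynomial in the latter without constant term.

\begin{lemma}\label{transfer}
Let $X,Y\in\hat{\mathcal M}$ vanish at $0$ and have linear part $L$, and use coordinates in which $[S,X]=0$. Then $Y$ is formally conjugate to some $Y'\in\hat{\mathcal M}$ such that $[S,Y']=0$.
\end{lemma}

\begin{proof}
The elements of $\hat{\mathcal M}$ that vanish at $0$ form a space invariant under $\ad_X$. By the preceding remarks, it is invariant under $\ad_S$. Suppose that $[S,Y]$ has order at least $k\geq2$. Let $\mathcal G_k$ be the space of the parts of degree $k$ of those elements of $\hat{\mathcal M}$ that have order at least $k$. It is invariant under $\ad_L$ and $\ad_S$, and both operators are invertible on $\mathcal G_k\cap\operatorname{im}\ad_S$. This intersection contains $[S,Y_k]$, where $Y_k$ is the part of degree $k$ of $Y$. So there is $Z\in\hat{\mathcal M}$, of order at least $k$, whose part of degree $k$ satisfies
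\[
[S,[L,Z_{(k)}]]=[S,Y_k].
\]
The field $e^{\ad_Z}Y\in\hat{\mathcal M}$ equals $Y-[L,Z_{(k)}]$ up to terms of order $k+1$. Its bracket with $S$ thus has order at least $k+1$. Repeating the step, we obtain $Y'$ in the limit.
\end{proof}

\subsection{The stabilizability criteria}

We can now prove the two results announced for nonresonant modes.

\begin{theorem}\label{acc}
Consider an analytic system \eqref{sys} that satisfies \eqref{nr}. Suppose that it is accessible at $z=0$ or, more generally, at all the points $(\eta,0)$ with $\eta\neq0$ small. Then there is a regular polynomial feedback that makes the origin locally asymptotically stable, with a strict polynomial Lyapunov function.
\end{theorem}

\begin{proof}
The dimension of $\mathcal L(\Phi(\eta,t))$ does not depend on $t$ [see Eq. \eqref{Phi}]. So accessibility can fail only on the submanifold $t\mapsto\Phi(0,t)$, which is tangent to $\eta=0$. Let $\Delta$ be the sum of the squares of the $2n\times2n$ minors of the $Z_j$'s. By (A), $\Delta\geq|z|^M$ near $0$ in the cone $|\xi|\leq|\eta|$.

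Take $\phi$ from Proposition \ref{red}. Its manifold is tangent to $\xi=0$, so $\Delta\circ\sigma\succ0$. Take $E=\sum_jE_j$, with the $E_j$'s of Lemma \ref{birk}. Then $E\succ0$, and $\alpha=\mathrm d\hat E\circ\sigma$ satisfies $|\alpha|^2\geq c|\eta|^2$ for some $c>0$. By Cramer's rule, $|\alpha|^2\,(\Delta\circ\sigma)\leq CB_E$. Hence $B_E\succ0$, and Proposition \ref{red} applies.
\end{proof}

\begin{theorem}\label{ext}
For an analytic system \eqref{sys} that satisfies \eqref{nr}, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a regular polynomial feedback $\kappa$ such that $f+g\kappa$ is stable of finite order.
\item[(ii)] There are a regular smooth feedback $\kappa$ and smooth functions $c_j=O(|z|^2)$ such that $Y=f+g\kappa+\sum_jc_jZ_j$ is stable of finite order.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii) and put $\mathsf K=\partial_\xi\kappa(0)$. The spectra of $D_0$ and $\mathsf A_K$ are disjoint. So some shear $(\eta,\xi)\mapsto(\eta,\xi+\Xi\eta)$ carries the linear part of $Y$ to $L$. This shear is the linear part of the time-one map of $\sum_i(\Xi\eta)_iU_i\in\mathcal M$ [see Eq. \eqref{U}]. Conjugating by that map, we may assume that $Y\in\hat{\mathcal M}$ has linear part $L$.

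Take $\phi$ from Proposition \ref{red} and $X$ from \eqref{X}. Lemma \ref{transfer} gives coordinates $(\eta',\xi')$ and a field $Y'\in\hat{\mathcal M}$, stable of finite order, such that $X$ and $Y'$ commute with $S$. Both are tangent to $\xi'=0$, because no eigenvalue of $\mathsf A_K$ is a sum of eigenvalues of $D_0$. For the same reason, $X$ has no other formal invariant manifold with that tangent space. So $\xi'=0$ is the manifold $\zeta=0$.

Use $\eta'$ as coordinates on this manifold. There, $D$ and $Y'$ commute with $D_0$, and hence with $\mathbb T^d$. The energies $E_j$ of Lemma \ref{birk} are annihilated by the semisimple part $D_0$ of $D$. So they are series in the $H_i(\eta')$'s, with linear terms $H_j$. Inverting these series, we see that $D$ annihilates every $\mathbb T^d$-invariant series.

Let $V'$ be a Lyapunov series for $Y'$, and let $E$ be the average over $\mathbb T^d$ of its restriction to $\xi'=0$. Then $E$ is an energy, $E\succ0$ and $-Y'E\succ0$. Since $Y'$ is tangent to the manifold and belongs to $\hat{\mathcal M}$, the series $Y'E=(Y'\hat E)\circ\sigma$ lies in the ideal generated by the $(Z_j\hat E)\circ\sigma$. Thus $B_E\succ0$, and Proposition \ref{red} gives (i).
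\end{proof}

Under the hypotheses of Theorem \ref{acc}, the feedback is obtained in the following steps:
\begin{enumerate}
\item take $\phi=\chi_{\mathbf c}$ as in \eqref{chi}, with $p$ large and $\mathbf c$ generic;
\item solve \eqref{inv} degree by degree;
\item find $E=\sum_jE_j$ and its extension $\hat E$ (Lemmas \ref{birk} and \ref{extn});
\item truncate the feedback \eqref{V} at a sufficiently high degree.
\end{enumerate}
Steps 2 and 3 involve only linear algebra. The proof gives no explicit bound for $p$ or for the final degree.

\section{A single mode, and some examples}\label{single}

\subsection{One uncontrollable mode}

Let $d=1$, with $\lambda=\lambda_1$ any real number. This includes every system with one degree of underactuation whose linearization is not controllable. By a \emph{conserved quantity} we mean a nonconstant germ in $\mathcal O$ that is annihilated by $f$ and by all the $g_a$'s.

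Since $\mathsf M(0)$ is invertible, the equations $\ddot y=0$ and $\mathsf Cy=c$, at zero velocity, have a unique small solution $(y,u)=(\bar y,\bar u)(x,c)$. Denote by $-F(x,c)$ the corresponding value of $\ddot x$ in \eqref{sys}. Then $F$ is analytic, with linear part $\lambda x$. A \emph{restoring curve} is an analytic germ $\gamma:(\R,0)\to(\R^m,0)$ such that
\begin{equation}
x\,F(x,\gamma(x))>0\qquad\text{for all small }x\neq0.\label{rest}
\end{equation}
Every curve is restoring if $\lambda>0$, and none is if $\lambda<0$.

\begin{lemma}\label{static}
For every $\phi$, we have $\beta(x,0)=-F(x,\phi(x,0))\,(1+O(x))$.
\end{lemma}

\begin{proof}
Put $\beta^0=\beta(x,0)$ and restrict \eqref{inv} to $v=0$. There, $D\psi$ and $D^2\psi$ are multiples of $\beta^0$. Hence $(\psi,\mu)\equiv(\bar y,\bar u)(x,\phi(x,0))$ modulo $\beta^0$. Since $P_1$ has no linear terms, the first equation gives $\beta^0\equiv-F(x,\phi(x,0))$ modulo $x\beta^0$.
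\end{proof}

\begin{lemma}\label{cons}
If the system is accessible at no point near $0$, then it has a conserved quantity.
\end{lemma}

\begin{proof}
The field $f'=f-\sum_i(f\xi_i)U_i\in\mathcal M$ has no $\xi$-components, and its linear part is $D_0$. Since $\rho_*\mathcal M=\mathcal M$, the same is true of $\bar f=\frac12(f'-\rho_*f')\in\mathcal M$, and $\rho_*\bar f=-\bar f$. So, on the plane $\xi=0$,
\[
\bar f=v\,b_1(x,v^2)\,\partial_x+b_2(x,v^2)\,\partial_v,\qquad b_1(0,0)=1 .
\]
The noncharacteristic problem
\begin{equation}
b_1\,\partial_xe+2\,b_2\,\partial_se=0,\qquad e(0,s)=s,\label{cauchy}
\end{equation}
has an analytic solution $e(x,s)$, and $e(x,v^2)$ is a first integral of $\bar f$ on the plane. Define $\mathcal E\in\mathcal O$ by $\mathcal E(\Phi(\eta,t))=e(x,v^2)$. The vectors $\Phi_*\partial_{t_i}$ and $\Phi_*\bar f(\eta,0)$ annihilate $\mathcal E$. They lie in $\mathcal L(\Phi(\eta,t))$, because the flows of the $U_i$'s preserve this distribution. Where $\bar f(\eta,0)\neq0$ they are $2n-1$ independent vectors, and so they span it. Thus $f\mathcal E=g_a\mathcal E=0$ on a dense set, and hence everywhere.
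\end{proof}

\begin{theorem}\label{one}
For an analytic system \eqref{sys} with $d=1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some regular analytic feedback makes the origin locally asymptotically stable.
\item[(ii)] There is a restoring curve, and there is no conserved quantity.
\item[(iii)] Some regular polynomial feedback makes the system stable of finite order.
\end{enumerate}
In particular, if $\lambda>0$, either a polynomial feedback makes the origin asymptotically stable, or a conserved quantity prevents every control law from doing so.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

Assume (i), with feedback $\kappa$. A conserved quantity would be constant along trajectories that stay near $0$ and tend to it, and so it would be constant near $0$. This argument applies to any control law.

Next, the Hurwitz matrix $\tilde{\mathsf A}+\tilde{\mathsf B}\,\partial_\xi\kappa(0)$ has even size, so its determinant is positive. That determinant equals $\det(\mathsf A-\mathsf B\,\partial_y\kappa(0))$. Hence the closed-loop equation $\ddot y=0$, at zero velocity, defines an analytic curve $y=y(x)$. Along it $\ddot x=-F(x,\gamma(x))$, with $\gamma=\mathsf Cy(x)$. An asymptotically stable equilibrium in even dimension is isolated and has index $1$ \cite[\S52]{kz}. The index of the closed-loop field equals that of $(x,y)\mapsto-(\ddot x,\ddot y)$ at zero velocity. Since the determinant above is positive, this is the index of $x\mapsto F(x,\gamma(x))$. So \eqref{rest} holds, and we have (ii).

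Assume (ii). Then $\lambda\geq0$ and $F(x,\gamma(x))=c\,x^k+\cdots$, with $c>0$ and $k$ odd. Take $\phi$ from Proposition \ref{trans}, with $\phi_0=\gamma(x)$, $N_0=k+1$ and $\delta=1/4$. The series $\beta$ is even, and Lemma \ref{static} gives $\beta(x,0)=-c\,x^k+\cdots$. Solve \eqref{cauchy} formally, with $b_1=1$ and $b_2(x,v^2)=\beta$. We obtain an energy
\[
E=e(x,v^2)=v^2\,(1+O(\eta))+\frac{2c}{k+1}\,x^{k+1}(1+O(x))\succ0 .
\]

Let us show that $\mathcal I\neq0$. By Lemma \ref{cons}, the ideal $\mathfrak s\subseteq\R[[z]]$ of $2n\times2n$ minors of the $Z_j$'s is nonzero. It is invariant under $\mathcal M$, because $\mathcal M$ is involutive. The $U_i$'s span a complement of the manifold $\zeta=0$. So, if $\mathfrak s\subseteq(\zeta)^r$ with $r\geq1$, differentiating along them gives $\mathfrak s\subseteq(\zeta)^{r+1}$. Since $\mathfrak s\neq0$, it follows that some minor has a nonzero restriction to $\zeta=0$. As $\mathrm d\hat E\circ\sigma\neq0$ and $\mathcal R$ is a domain, we get $B_E\neq0$. Then $B_E$ is not flat along some ray in $\Gamma_\delta$, and \eqref{key} gives $\mathcal I\neq0$.

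Finally, let $\mathfrak p$ be a minimal prime over $\mathcal I$. It is nonzero, and it is $D$-invariant by (B). Suppose that $E\notin\mathfrak p$. Then $\mathcal R/\mathfrak p$ is a complete local domain of dimension one, finite over $\R[[E]]$. The derivation induced by $D$ vanishes on $\R[[E]]$, and therefore on this algebraic extension. So $v=Dx$ and $\beta=Dv$ lie in $\mathfrak p$. This forces $\mathfrak p=\mathfrak m$, which contains $E$, a contradiction. Hence a power of $E$ belongs to $\mathcal I$, and $\mathcal I$ is definite. Proposition \ref{damp} gives (iii).
\end{proof}

\begin{remark}
Take the Euclidean plane, with $W=\langle\mathrm dy\rangle$ and $h=xy^2\pm x^4/4$. Here $\lambda=0$ and $F=y^2\pm x^3$. Both systems are accessible at the origin, so they have no conserved quantity. For the upper sign, $\gamma=0$ is restoring and a polynomial stabilizer exists. For the lower sign, $F>0$ whenever $x<0$, and there is no regular analytic stabilizer.
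\end{remark}

\subsection{The inverted double pendulum with attached oscillators}

Consider the inverted double pendulum of Ref. \cite{gsz}, with angles $y_1,y_2$ and $W=\langle\mathrm dy_2\rangle$, and couple $d$ oscillators to its actuated bar. The kinetic and potential energies are
\[
\tfrac12\big(A\dot y_1^2+2B\cos(y_1-y_2)\,\dot y_1\dot y_2+C\dot y_2^2+|\dot x|^2\big),
\]
\[
h=D_1\cos y_1+D_2\cos y_2+\sum_j\big(\tfrac12\omega_j^2x_j^2-(1-\cos y_2)\,x_j\big).
\]
The constants are positive, $AC>B^2$, and we assume \eqref{nr}. There is one actuator, and the degree of underactuation is $d+1$.

Taking $\ddot y_2$ as a new input $u$ does not change $\mathcal M$. The linearized pendulum, $A\ddot y_1=D_1y_1-Bu$ and $\ddot y_2=u$, is controllable. So $\mathcal L(0)$ contains $\{\eta=0\}$. Moreover, the system projects onto
\[
\ddot x_j=-\omega_j^2x_j+1-\cos y_2,\qquad\ddot y_2=u .
\]
For the latter, $[g,f]=\partial_{y_2}$ and $\ad_{\partial_{y_2}}^2f=\cos y_2\sum_j\partial_{v_j}$. The iterated brackets of $\sum_j\partial_{v_j}$ with $f$ span all the $\eta$-directions, because the frequencies are distinct. Hence the full system is accessible at $0$, and Theorem \ref{acc} gives a polynomial stabilizer for every $d$. Note that a feedback which leaves the pendulum at rest, once it is upright, never damps the oscillators.

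\subsection{The role of the hypotheses}

Accessibility is not necessary when $d\geq2$. Take the Euclidean metric on $\R^{d+1}$, with $W=\langle\mathrm dy\rangle$ and $h=\frac12\sum_j(\omega_j^2+y^2)x_j^2$, and assume \eqref{nr}. An oscillator at rest at $x_j=0$ stays there, so Theorem \ref{acc} does not apply. Taking $\ddot y$ as input, we find that $\mathcal M$ contains $\sum_jx_j\partial_{v_j}$ and $D_0$. So it contains their bracket $\sum_jR_j$, where $R_j=x_j\partial_{x_j}-v_j\partial_{v_j}$. Since $\ad_{D_0}^2R_j=-4\omega_j^2R_j$, it contains each $R_j$ and each $R_j'=(2\omega_j)^{-1}[D_0,R_j]$. Choose $\kappa$ so that $\dot\xi=\mathsf A_K\xi$, and put
\[
V=\sum_jH_j+\xi^t\mathsf G\xi,\qquad Y=f+g\kappa-\sum_j\big((R_jV)R_j+(R_j'V)R_j'\big).
\]
Then $-YV=2|\xi|^2+2y^2\,x\cdot v+4\sum_jH_j^2\succ0$, and Theorem \ref{ext} gives a polynomial stabilizer.

Reversibility cannot be omitted from Theorem \ref{acc}. The system $\ddot x=-x+\dot x^3+y^4$, $\ddot y=u$ is accessible at $0$. On a center manifold of any regular smooth feedback, $y^4=O(|\eta|^4)$, and the cubic term makes the origin an unstable focus.

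Nonresonance cannot be omitted within the class \eqref{sys}. Take $x\in\R^2=\mathbb C$ and
\[
\ddot x=-x+i\,\dot y^2x,\qquad\ddot y=u .
\]
The module $\mathcal M$ contains the linear fields on $\mathbb C^2$ with matrices $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&0\\i&0\end{smallmatrix}\right]$. They generate $\mathfrak{sl}_2(\mathbb C)$ over $\R$, so the system is accessible wherever $\eta\neq0$. However,
\[
\frac{\mathrm d}{\mathrm dt}\operatorname{Im}(\bar x\,\dot x)=|x|^2\dot y^2\geq0,
\]
so no state with positive angular momentum can be driven to the origin. This example uses only the reversible form \eqref{sys}. We do not know whether Theorem \ref{acc} holds for resonant systems that come from a triple $(\mathfrak H,h,W)$.

\end{document}
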